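# Bounds on the Critical Discount Factor for Demand Side Management with Any Number of Consumers

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Under critical peak pricing, $N$ consumers keep the peak price low if $m$ of them shift their load each day. Song, Xiao and van der Schaar modeled this as a repeated game. They stated that every individually rational, Pareto-optimal division of the burden is an equilibrium outcome once the discount factor satisfies $1-\delta\le 1/(N-m+1)$. We show that this fails near the incentive constraints, and we replace it by two-sided bounds that are uniform in $N$. Suppose that strategies are pure, that each consumer's ratio of peak surcharge to shifting discomfort lies in $[\eta,1-\eta]$, and that $1-\delta\le\eta\min\{1/8,m/N\}$. We assign to every division an explicit margin $\mu$. The division is an equilibrium outcome if $\mu\ge(1-\delta)+8(1-\delta)^2/\eta$, and only if $\mu\ge(1-\delta)/16$. In the sufficient condition, the first term is optimal and the second has the optimal order. One index rule implements all the divisions that meet this condition, while deciding achievability exactly is NP-hard. For a fixed nondegenerate instance and $\delta$ close to 1, we also determine the exact minimum total cost of a Pareto-optimal equilibrium.

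***Keywords—Smart Grids; Demand Side Management; Repeated Games; Critical Discount Factor; Deadline Scheduling.***

## I. INTRODUCTION

*Demand Side Management (DSM)* lowers the peak load of a power system by moving consumption to other hours. Moving consumption is uncomfortable, and a low peak price benefits everyone, so each consumer prefers that the others move. Consumers who interact daily can take turns. The turns must then be arranged so that nobody ever faces a future burden heavier than the cost of abandoning the arrangement.

This paper asks how patient the consumers must be for a given division of the burden to be sustainable, and whether the answer deteriorates as the population grows.

### *A. Related Work*

Our model is that of Song, Xiao and van der Schaar [1]. Their Theorems 3 and 4 state that the whole feasible Pareto-optimal region is achievable by an *Incentive-Compatible (IC)* strategy when
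$$1-\delta\le \frac1{N-m+1}.\tag{1}$$
Condition (1) excludes large populations at any fixed $\delta$, unless almost everyone shifts daily. Section III-A shows that it is also not sufficient. Bahrami and Wong [2] use trigger strategies and rotating groups in a related demand response game.

For general repeated games, Sorin [3] and Fudenberg and Maskin [4] showed how deterministic paths replace public randomization. Dasgupta and Ghosh [5] obtain a computable sufficient discount factor for a given target in a given game. Van der Schaar, Xiao and Zame [6] treat one active player per day under imperfect monitoring. They determine when a simplex of efficient payoffs is self-generating in the sense of Abreu, Pearce and Stacchetti [7]. We know of no earlier bounds for individual targets that match up to a constant independent of the number of players.

Without discounting, fair rotation is the subject of chairman assignment [8] and proportionate-fair scheduling [9]. Weighted versions appear in [10], [11], with errors measured against the largest weight. Discounting requires more, since the error on day $t$ must shrink like $\delta^t$.

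We borrow self-generation from [7] and the earliest-deadline principle from real-time scheduling [12]. Comparing required work with capacity over every horizon is also standard in that field. Bonifaci, Marchetti-Spaccamela and Stiller [13] use it for a constant-factor multiprocessor feasibility test. Table I summarizes the comparison.

TABLE I. COMPARISON WITH EARLIER RESULTS

| | Setting | Result |
|---|---|---|
| [1] | $m$ of $N$, discounted | Condition (1), which is not sufficient |
| [3]–[5] | General games, discounted | Sufficient conditions for a given game |
| [6] | 1 of $N$, discounted, noisy signals | Exact condition for a simplex to be self-generating |
| [8], [9] | 1 or $m$ of $N$, undiscounted | Error below one turn |
| [10] | 1 of $N$, weighted | Error below the largest weight |
| This paper | $m$ of $N$, discounted | Two-sided bounds for each target, uniform in $N$ |

### *B. Our Contributions*

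All results concern pure strategies and Pareto-optimal outcomes. The bounds assume condition (A) of Section III-B, which holds whenever $1-\delta\le\eta\min\{1/8,m/N\}$.

- *Two-sided bounds:* An explicit margin determines, up to a universal constant, how large $1-\delta$ may be for each target.
- *One mechanism:* If any equilibrium achieves a target at a discount factor satisfying (A), a simple index rule achieves it whenever $1-\delta$ is at least 17 times smaller.
- *Optimal cost:* If the fairness bounds leave enough room, the cost bound of [1] is reached up to $O(1-\delta)$ per consumer. For a fixed nondegenerate instance and $\delta$ near 1, we give the optimum exactly.
- *Limits:* The sufficient margin is sharp to first order, and exact achievability is NP-hard to decide.

Section II sets up the game, Section III states the results, Section IV gives examples, and Section V concludes. Proofs are in the Appendix.

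## II. SYSTEM MODEL

### *A. Energy Scheduling Game*

On each day $t=0,1,\dots$, consumer $i$ chooses a real consumption pattern $a_i=(a_{i,h})_h$. It has a fixed daily total and covers the non-shiftable load in every slot $h$. The desired pattern is $\bar a_i$, and every consumer has the same shiftable load $\bar s$ in the peak slot $\bar h$.

The peak price is $p_{Lo}$ if the peak load is at least $m\bar s$ below its desired level, where $m\ge1$ is an integer. Otherwise it is $p_{Hi}>p_{Lo}$. As in the proofs of [1], all other slots are priced at $p_{Lo}$. Prices are public, and costs are discounted averages with a common factor $\delta\in(0,1)$. We write $\varepsilon=1-\delta$. An *equilibrium* is a perfect public equilibrium in pure strategies.

### *B. Consumer Discomfort Cost*

A pattern $a_i\ne\bar a_i$ causes discomfort $\omega_i+\sum_hk_{i,h}|a_{i,h}-\bar a_{i,h}|$, with $k_{i,h}\ge0$. Let $d_i\ge\omega_i$ be the least discomfort of removing all of $\bar s$ from the peak. Let $e_i=(p_{Hi}-p_{Lo})\bar a_{i,\bar h}$ be the peak surcharge. We keep the medium-discomfort assumption of [1, (6)]:
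$$e_i<\omega_i,\qquad m\,d_i<\sum\nolimits_je_j\qquad\text{for all } i.$$

The *cap* of consumer $i$ is $u_i=e_i/d_i$. Thus $0<u_i<1$ and $\sum_iu_i>m$. Every such vector arises in the model: take $d_i=\omega_i=1$. A consumer's *normalized cost* is its cost in excess of the low-price bill, divided by $d_i$.

### *C. Problem Formulation*

In a *rotation*, exactly $m$ consumers are *active* each day and make a least-cost full shift. The others are *idle* and keep their desired patterns. Let $x_i(t)\in\{0,1\}$ indicate activity. The normalized cost from day $t$ onward is the *share* $v_i(t)=\varepsilon\sum_{\tau\ge0}\delta^\tau x_i(t+\tau)$. It satisfies
$$v_i(t+1)=\big(v_i(t)-\varepsilon x_i(t)\big)/\delta.\tag{2}$$
Conversely, every bounded solution of (2) is the sequence of shares.

The next lemma is essentially contained in [1].

*Lemma 1:* (a) In every play, the normalized costs sum to at least $m$, with equality exactly for rotations. (b) A rotation is the play of an equilibrium if and only if $v_i(t)\le u_i$ for all $i$ and $t$.

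*Proof:* See Appendix A. □

The individually rational part of the Pareto-optimal region of [1] is therefore
$$\mathcal G=\Big\{g:\ 0\le g_i\le u_i,\ \sum\nolimits_ig_i=m\Big\}.$$
A target $g\in\mathcal G$ is *achievable* if some equilibrium rotation has $v(0)=g$.

The designer also imposes fairness bounds $g_i\le f_i$. Let $J^*$ be the minimum of $\sum_id_ig_i$ over $g\in\mathcal G$ with $g\le f$. This is the linear program [1, (10)]. Let $J(\delta)$ be the minimum when $g$ must also be achievable.

## III. OPTIMAL STRATEGIES

### *A. Benchmark – The Original Condition*

By (2), a consumer with $g_i>\delta u_i$ must be active on day 0. Hence
$$g\text{ achievable}\ \Longrightarrow\ \#\{i:g_i>\delta u_i\}\le m.\tag{3}$$

Take $N=3$, $m=1$, $u_i=0.4$, $f_i=1$ and $d=(1,1,1.1)$. The linear program has the unique solution $(0.4,0.4,0.2)$, which violates (3) for every $\delta$. So Theorems 3 and 4 of [1] are false as stated. The gap is in Appendix C of [1], where the share of an idle consumer is assumed to stay below its cap after division by $\delta$.

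### *B. Achievable Region of the Repeated Game*

For $\sigma\ge0$, $\theta\in(0,1)$ and $v\in\mathcal G$, define the *workload*
$$W_i(v,\theta)=\begin{cases}\min\{v_i-\theta(u_i-\sigma),\ 1-\theta\},&v_i>\theta u_i,\\ 0,&v_i\le\theta u_i.\end{cases}$$
Let $\mathcal S(\sigma)$ be the set of $v\in\mathcal G$ such that
$$\sum\nolimits_iW_i(v,\theta)\le m(1-\theta)\qquad\text{for all }\theta\in(0,1).\tag{4}$$
The *margin* $\mu(g)$ is the largest $\sigma$ with $g\in\mathcal S(\sigma)$. It does not depend on $\delta$.

To interpret (4), put $\theta=\delta^t$. A consumer with $v_i>\theta u_i$ must supply discounted work at least $v_i-\theta u_i$ within $t$ days. The test adds a reserve $\theta\sigma$, but never charges more than the work $1-\theta$ of being active daily. The left side of (4) is piecewise affine in $\theta$ with at most $2N$ breakpoints, so the test takes polynomial time.

If $\sigma\le u_i-g_i$ for all $i$, then $W_i(g,\theta)\le(1-\theta)g_i$. Therefore
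$$\mu(g)\ge\min\nolimits_i(u_i-g_i).\tag{5}$$

Let $\eta=\min_i\min\{u_i,1-u_i\}$, and let $U$ be the sum of the $m-1$ largest caps. Our standing condition and required margin are
$$\varepsilon\le\min\Big\{\frac\eta8,\ \frac{m-U}{N-m+1}\Big\},\tag{A}$$
$$\sigma_\delta=\varepsilon+\frac{8\varepsilon^2}{\eta}\le2\varepsilon .$$
The second bound in (A) appears as an intermediate step in [1, (26)]. It is at least $1/(N-m+1)$ and at least $\eta m/N$.

*Theorem 1 (Achievable Region):* Assume (A), and let $g\in\mathcal G$.

(a) If $\mu(g)\ge\sigma_\delta$, then $g$ is achievable.

(b) If $g$ is achievable, then $\mu(g)\ge\varepsilon/16$.

*Proof:* See Appendices B and C. □

### *C. Nonstationary DSM Mechanism*

The N-DSM algorithm of [1] activates the consumers with the largest shares. The *Ratio DSM (R-DSM)* algorithm in Table II keeps its update and trigger but changes the selection. It ranks consumers by $v_i/u_i$, which orders them by how soon they would exceed their caps if left idle. It also skips those whose share is less than one turn.

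TABLE II. RATIO DSM (R-DSM) ALGORITHM

| **Input:** target $g$. Set $v=g$ and repeat daily. |
|---|
| 1. If the high price has ever occurred, recommend the desired patterns to everyone. |
| 2. Otherwise, among the consumers with $v_i\ge\varepsilon$, activate $m$ with the largest ratios $v_i/u_i$, breaking ties by any fixed rule. |
| 3. Update $v$ by (2). |

*Theorem 2:* Assume (A). Started in $\mathcal S(\sigma_\delta)$, R-DSM is well defined and keeps $v$ in $\mathcal S(\sigma_\delta)$. It is IC and achieves its target exactly.

*Proof:* See Appendix B. □

*Corollary 1:* Let $g\in\mathcal G$.

(a) Under (A), R-DSM achieves $g$ if $g_i\le u_i-\sigma_\delta$ for all $i$.

(b) If $g$ is achievable at some $\delta$ satisfying (A), then R-DSM achieves it at every $\delta'$ with $1-\delta'\le(1-\delta)/17$.

(c) The target $g$ is achievable at some discount factor if and only if $g_i=u_i$ for at most $m$ consumers. In that case R-DSM achieves it at all $\delta$ close to 1.

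*Proof:* Part (a) follows from (5). In (b), $\sigma_{\delta'}\le\frac{18}{17}\cdot\frac{\varepsilon}{17}\le\frac{\varepsilon}{16}\le\mu(g)$. In (c), necessity is (3). For sufficiency, Lemma 2 in Appendix B with small $\sigma$ gives $\mu(g)>0$. □

### *D. Exact Achievability and Optimal Cost*

When the consumers near their caps carry only part of the burden, a finite test is exact. A *$T$-day plan* assigns $x_i(t)\in\{0,1\}$ for $0\le t<T$, with *at most* $m$ active consumers per day. Put
$$Z_i(x)=\max_{0\le t\le T}\sum_{\tau<t}\delta^\tau\big(u_i-x_i(\tau)\big),\qquad L=\lceil8/\eta\rceil .$$
If (2) is run from $v(0)=g$, then $v_i(t)\le u_i$ for all $t\le T$ exactly when $u_i-g_i\ge\varepsilon Z_i(x)$. The plan is *valid* for $g$ if this holds for every $i$.

*Theorem 3:* Assume (A). Let $g\in\mathcal G$, and let $T\le1/(2\varepsilon)$ be a positive integer with
$$\sum_{i:\ g_i>\delta^Tu_i}g_i\le m\Big(1-\frac{2L}T\Big).\tag{6}$$
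Then $g$ is achievable if and only if it has a valid $T$-day plan.

*Proof:* See Appendix D. □

*Theorem 4 (Optimal Cost):*

(a) Assume (A) and $\sum_i\min\{f_i,u_i-\sigma_\delta\}\ge m$. Solve the linear program with each $u_i$ lowered by $\sigma_\delta$. R-DSM achieves the solution, whose cost is at most $J^*+N\sigma_\delta(\max_id_i-\min_id_i)$.

(b) Fix an instance that is *nondegenerate*, meaning that the linear program has a solution $g^*$ with $0<g_j^*<\min\{u_j,f_j\}$ for some $j$. Let $K=\{i:g_i^*=u_i\}$ and $T=\lceil2Lm/(m-\sum_{i\in K}u_i)\rceil$. For all $\delta$ sufficiently close to 1,
$$J(\delta)=J^*+\varepsilon\min_x\sum_{i\in K}(d_j-d_i)Z_i(x),\tag{7}$$
where $x$ ranges over the $T$-day plans.

*Proof:* See Appendix E. □

### *E. Tightness of the Conditions*

*Theorem 5:*

(a) Let $q\ge3$ be an integer and let $\varepsilon\le1/(8q)$. Some instance satisfying (A), with $1/q\le\eta\le2/q$, has an unachievable target with $\mu(g)\ge\varepsilon+\varepsilon^2/(2\eta)$.

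(b) The constant 16 in Theorem 1(b) cannot be replaced by a number below 4.

(c) Every instance with $(m-U)/(N-m+1)<\varepsilon\le\eta/8$ has an unachievable target with $\mu(g)\ge\sigma_\delta$.

(d) Deciding achievability from rational $u$, $g$ and $\delta$ is NP-hard, even under both (A) and (1).

*Proof:* See Appendix F. □

## IV. NUMERICAL EXAMPLES

The figures below are computed from the theorems.

### *A. Comparison with the Original Mechanism*

Let $N=2$, $m=1$, $u=(0.4,0.9)$ and $g=(0.3,0.7)$. N-DSM leaves consumer 1 idle until its share reaches $1/2$, which exceeds its cap. So N-DSM is not IC at any $\delta$, although the target is interior. By Corollary 1(a), R-DSM achieves this target for all $\delta\ge0.9875$.

### *B. Impact of the Population Size*

Let $\delta=0.995$, as in the simulations of [1]. Condition (1) then requires $N-m\le199$. If all caps lie in $[0.1,0.9]$ and $m\ge N/8$, then (A) holds for every $N$. R-DSM achieves every target that is at least $0.007$ below each cap.

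### *C. Impact of Impatience on the Total Cost*

In the example of Section III-A, $J^*=1.02$ and $K=\{1,2\}$. One of these two consumers is idle on day 0 and has $Z_i\ge0.4$. Alternating them gives $Z_1=0$ and $Z_2=0.4$. Hence $J(\delta)=1.02+0.04(1-\delta)$ for $\delta$ near 1.

## V. CONCLUSIONS

Under (A), the patience needed for a Pareto-optimal target is governed by its margin, with constants that do not depend on the number of consumers. One index rule is within a constant factor of the best possible for every target. The sufficient condition is sharp to first order. We have not found the best constant in the necessary condition, which lies between 4 and 16.

## APPENDIX

### *A. Proof of Lemma 1*

The desired pattern has normalized daily cost $0$ at the low price and $u_i$ at the high price. Any other pattern costs at least $\omega_i/d_i>u_i$.

(a) A high-price day has total normalized cost at least $\sum_iu_i>m$. On a low-price day, let $\phi_i\le1$ be the fraction of $\bar s$ that consumer $i$ removes, so that $\sum_i\phi_i\ge m$. If $\phi_i>0$, the discomfort is at least $\omega_i+\phi_i(d_i-\omega_i)$. So the normalized cost is always at least $\phi_i$, with equality only for the desired pattern or a least-cost full shift.

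(b) Playing $\bar a_i$ forever costs at most $u_i$, which gives necessity. For sufficiency, let everyone follow the rotation until the high price first occurs, and play the desired pattern afterwards. After the trigger, everyone plays a dominant action.

Before the trigger, a deviation that raises the price costs at least $u_i\ge v_i(t)$ on that day and on each later day. A deviation that leaves the price low does not affect the future. It also saves nothing, because an idle consumer already pays zero and an active one must still remove all of $\bar s$. □

### *B. Proof of Theorems 1(a) and 2*

For $0<\sigma<\eta$, write $\hat u_i=u_i-\sigma$ and $\rho=(\eta-\sigma)/(\eta+\sigma)$.

*Lemma 2:* Let $v\in\mathcal G$ and $\theta\in(0,1)$. If at most $m$ consumers have $v_i>\max\{\theta,\rho\}u_i$, then the inequality in (4) holds at $\theta$. In particular, $v\in\mathcal S(\sigma)$ if at most $m$ consumers have $v_i>\rho u_i$.

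*Proof:* Let $Q$ be the set of these consumers. If $\theta\ge\rho$, only members of $Q$ contribute, each at most $1-\theta$.

Suppose $\theta<\rho$, and put $\lambda=\eta/(\eta+\sigma)>\rho$. Since $u_i\ge\eta$, we have $\rho u_i\le\lambda\hat u_i$. So for $i\notin Q$,
$$W_i\le(v_i-\theta\hat u_i)^+\le(1-\theta/\lambda)v_i .$$
Since $v_i\le u_i\le1-\eta$, we also have $v_i/\lambda-\hat u_i\le\sigma(u_i+\eta)/\eta\le1/\lambda-1$. So for $i\in Q$,
$$W_i\le v_i-\theta\hat u_i\le(1-\theta/\lambda)v_i+\theta(1/\lambda-1).$$
The sum is at most $m(1-\theta/\lambda)+m\theta(1/\lambda-1)=m(1-\theta)$. □

Now take $\sigma=\sigma_\delta$ and $\kappa=\varepsilon/\eta\le1/8$. Then $\sigma/\eta\le2\kappa$ and $\varepsilon\le\kappa/2$, so
$$\frac1{\delta\rho}\le\frac{1+2\kappa}{(1-2\kappa)(1-\kappa/2)}\le\frac{1+2\kappa}{1-5\kappa/2}\le1+8\kappa .$$
Since $\sigma=\varepsilon(1+8\kappa)$ and $\delta^{-L}\ge1+L\varepsilon\ge1+8\kappa$, this gives
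$$\varepsilon\le\delta\rho\sigma,\qquad\delta^L\le\rho.\tag{8}$$

Let $v\in\mathcal S(\sigma)$. Call consumer $i$ *ready* if $v_i\ge\delta\rho u_i$. By (8), a ready consumer has $v_i\ge\varepsilon$. Moreover,
$$i\text{ ready},\quad\vartheta\le\delta,\quad v_i>\vartheta u_i\quad\Longrightarrow\quad W_i(v,\vartheta)\ge\varepsilon.\tag{9}$$
Indeed, $1-\vartheta\ge\varepsilon$ and $v_i-\vartheta\hat u_i\ge v_i\sigma/u_i\ge\delta\rho\sigma\ge\varepsilon$.

*Step 1: the algorithm is well defined.* If fewer than $m$ consumers had $v_i\ge\varepsilon$, then $m=\sum_iv_i<U+(N-m+1)\varepsilon$, contrary to (A). Let $I$ be the active set and $v'$ the next state. Then $v'\ge0$ and $\sum_iv_i'=m$.

*Step 2: the caps are respected.* By (9) and by (4) at $\theta=\delta$, at most $m$ consumers have $v_i>\delta u_i$. They are ready and have the largest ratios, so they all belong to $I$. Thus $v_i'=v_i/\delta\le u_i$ for $i\notin I$. For $i\in I$ we have $v_i'\le v_i\le u_i$. Hence $v'\in\mathcal G$.

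*Step 3: the test is preserved.* Fix $\theta$ and let $B=\{i:v_i>\delta\max\{\theta,\rho\}u_i\}$. If $|B|\le m$, then Lemma 2 applies to $v'$, because $v'\le v/\delta$.

If $|B|>m$, then $I\subset B$. For $i\notin I$, the definition of the workload gives $\delta W_i(v',\theta)\le W_i(v,\delta\theta)$. For $i\in I$, the quantity $\delta W_i(v',\theta)$ is either $0$ or
$$\min\{v_i-\varepsilon-\delta\theta\hat u_i,\ \delta-\delta\theta\}=W_i(v,\delta\theta)-\varepsilon .$$
The right side is nonnegative by (9), so it is an upper bound in both cases. Therefore
$$\delta\sum\nolimits_iW_i(v',\theta)\le m(1-\delta\theta)-m\varepsilon=\delta m(1-\theta).$$

So $v'\in\mathcal S(\sigma)$. By induction the states stay in $\mathcal G$, and hence they are the shares of the rotation. The strategies in the proof of Lemma 1(b) complete the argument. □

### *C. Proof of Theorem 1(b)*

Take an equilibrium rotation with $v(0)=g$, and let $\sigma=\varepsilon/16$. For $\theta\ge\delta$, the inequality in (4) follows from (3). So fix $\theta<\delta$ and put $r=1/\theta-1>\varepsilon$.

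*Change of time.* Let day $t$ occupy the interval $[r_t,r_{t+1}]$, where $r_t=\delta^{-t}-1$. Let $s_i(z)\ge0$ interpolate the values $s_i(r_t)=u_i-v_i(t)$ linearly, and put
$$y_i(z)=s_i(z)-u_i+(1+z)g_i .$$
By (2), $y_i(r_t)=\delta^{-t}\varepsilon\sum_{\tau<t}\delta^\tau x_i(\tau)$. Hence $y_i\ge0$ and $\sum_iy_i(z)=mz$ for all $z\ge0$.

Define the average
$$M[\psi]=\frac13\psi(0)+\frac2{9r}\int_0^{3r}\psi(z)\,dz .$$
It satisfies $M[1]=1$ and $M[z]=r$, so $\sum_i\theta M[y_i]=m(1-\theta)$. It suffices to prove, for each $i$ with $g_i>\theta u_i$, that
$$M[y_i]\ge\min\{(1+r)g_i-u_i+\sigma,\ r\}=W_i(g,\theta)/\theta .$$
If $i$ is active throughout $[0,3r]$, then $y_i(z)=z$ there and $M[y_i]=r$. Otherwise we show that $M[s_i]\ge\varepsilon/16$, which is enough. We drop the index $i$.

*Shape of $s$.* By (2), $u-s(z)$ is proportional to $1+z$ on each run of idle days. Likewise $1-u+s(z)$ is proportional to $1+z$ on each run of active days. So $s$ is affine on each run.

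At the start of an idle day, $s\ge\varepsilon u$. At the end of an active day, $s\ge\varepsilon(1-u)$. Thus $s\ge\varepsilon/2$ at every switch from active to idle.

Let $a$ be the start of the first active day. Then $0\le s(a)=u-(1+a)g$, so $a<r$. Let $b\in[a,3r]$ be the least point such that the consumer is active throughout $(b,3r)$.

The interval $[a,b]$ splits into pieces on which $s$ is affine and nonnegative, each with a switch from active to idle at one end. So $s$ averages at least $\varepsilon/4$ on $[a,b]$. On $[b,3r]$ we have $s(z)\ge(1-u)(z-b)/(1+3r)$. With $\xi=3-b/r$, these bounds give
$$\frac1r\int_0^{3r}s(z)\,dz\ \ge\ \frac{(2-\xi)\varepsilon}4+\frac{(1-u)r}{1+3r}\cdot\frac{\xi^2}2.\tag{10}$$

*Case 1: $(1-u)r\ge\varepsilon(1+3r)/7$.* The right side of (10) is at least $\varepsilon\big((2-\xi)/4+\xi^2/14\big)$. This has minimum $9\varepsilon/32$, at $\xi=7/4$. Hence $M[s]\ge\frac29\cdot\frac9{32}\varepsilon=\varepsilon/16$.

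*Case 2: $(1-u)r<\varepsilon(1+3r)/7$.* Since $1-u\ge8\varepsilon$, we get $r<1/53$ and then $(1-u)r<8\varepsilon/53$. Since $r>\varepsilon$, it follows that $u>45/53$. Let $c<3r$ be the start of the first idle day. Then
$$\tfrac{45}{53}\varepsilon<\varepsilon u\le s(c)=(1+c)s(0)+(1-u)c\le\tfrac{56}{53}s(0)+\tfrac{24}{53}\varepsilon .$$
Thus $s(0)>3\varepsilon/8$ and $M[s]>\varepsilon/8$. □

### *D. Proof of Theorem 3*

Necessity is immediate. For sufficiency, choose a valid plan that minimizes $\sum_{i,t}(t+1)x_i(t)$, and run (2) from $g$. We have $\delta^T\ge1/2$ and $1-\delta^T\ge3T\varepsilon/4$, and (6) implies $T\ge2L$.

Let $P=\{i:g_i>\delta^Tu_i\}$. Each member has $g_i>\eta/2$, so $|P|\le2m/\eta\le Lm/4$.

Suppose that $i$ is active on some day, and let $\tau$ be the last such day. Deleting that turn destroys validity, so $\delta^\tau v_i(\tau)>\delta^Tu_i\ge\varepsilon$. Since $\delta^tv_i(t)$ is nonincreasing, this has three consequences:

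- $i\in P$;
- $v_i(t)\ge0$ for all $t\le T$;
- $\varepsilon\sum_t\delta^tx_i(t)\le g_i-\delta^Tu_i+\varepsilon\le(1-\delta^T)g_i+\varepsilon$.

Summing the last bound and using (6), we get
$$\varepsilon\sum_{i,t}\delta^tx_i(t)\le m(1-\delta^T)-\tfrac32Lm\varepsilon+\tfrac14Lm\varepsilon<m(1-\delta^{T-L}).$$
So some day before $T-L$ has fewer than $m$ active consumers. Let $t_0$ be the first such day. All earlier days are full, so $v(t)\in\mathcal G$ for $t\le t_0$.

A consumer who is idle on day $t_0$ is idle on all later days of the plan. Otherwise one of its turns could be moved to $t_0$, preserving validity and lowering the objective. By (8), such a consumer has $v_i(t_0)=\delta^{T-t_0}v_i(T)\le\rho u_i$.

Lemma 2 now gives $v(t_0)\in\mathcal S(\sigma_\delta)$. Follow the plan before day $t_0$ and R-DSM from then on. □

### *E. Proof of Theorem 4*

(a) Corollary 1(a) gives achievability. For the cost, take a solution of the original program and truncate it at the lowered caps. This removes total share at most $N\sigma_\delta$. By assumption, that share can be reassigned within the new bounds, at an extra cost of at most $\max_id_i-\min_id_i$ per unit.

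(b) By optimality, $g_i^*=\min\{u_i,f_i\}$ when $d_i<d_j$, and $g_i^*=0$ when $d_i>d_j$. So for any $g\in\mathcal G$ with $g\le f$,
$$\sum\nolimits_id_ig_i-J^*=\sum\nolimits_i(d_i-d_j)(g_i-g_i^*)$$
is a sum of nonnegative terms, and $d_i\le d_j$ on $K$. If $g$ is achievable, its first $T$ days form a valid plan. Keeping only the terms in $K$ proves "$\ge$" in (7).

Conversely, take a minimizing plan $x$. Put $g_i=u_i-\varepsilon Z_i(x)$ for $i\in K$ and $g_j=g_j^*+\varepsilon\sum_{i\in K}Z_i(x)$. Put $g_i=g_i^*$ otherwise. The cost of $g$ is the right side of (7).

We have $0\le Z_i\le T$, and $T$ does not depend on $\delta$. So for $\delta$ near 1, condition (A) holds, $T\le1/(2\varepsilon)$, $g\in\mathcal G$, $g\le f$, and $g_i\le\delta^Tu_i$ outside $K$. Then $x$ is valid, and (6) holds by the choice of $T$. Theorem 3 shows that $g$ is achievable. □

### *F. Proof of Theorem 5*

(a) Let $N=qm+1$, $g_i=m/N$ and $u_i=m/N+\varepsilon+q\varepsilon^2/2$. For large $m$ we have $1/q\le u_i\le\min\{1/2,2/q\}$, so $\eta=u_i$. Also $(m-U)/(N-m+1)\ge m/(2N)\ge\varepsilon$, so (A) holds. The bound on $\mu(g)$ follows from (5).

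Some consumer is idle on the first $q$ days. Its share then rises by
$$\frac mN(\delta^{-q}-1)\ge\frac{qm}N\Big(\varepsilon+\frac{q+1}2\varepsilon^2\Big),$$
which exceeds $u_i-g_i$ for large $m$.

(b) Let $N=2$, $m=1$ and $u_1=u_2=1/(1+\delta)$. Condition (A) holds for $\delta$ near 1, and alternation achieves $g=(1,\delta)/(1+\delta)$. For small $\theta$, (4) reads $2(u_1-\sigma)\ge1$. Hence $\mu(g)\le\varepsilon/(2+2\delta)$.

(c) Put $g_i=u_i$ for the $m-1$ largest caps, and $g_i=(m-U)/(N-m+1)<\varepsilon$ for the other consumers. At $\sigma=\sigma_\delta$ we have $\rho\ge3/5$, so Lemma 2 gives $\mu(g)\ge\sigma_\delta$. But the $m$ consumers who are active on day 0 each need $g_i\ge\varepsilon$.

(d) We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [14, problem SP17]. The input consists of positive integers $\alpha_i,\beta_i,\gamma_i$ for $i\le m$, with $\sum\alpha_i+\sum\beta_i=\sum\gamma_i$. The question is whether the $\alpha$'s can be paired with the $\beta$'s to give the sums $\gamma_1,\dots,\gamma_m$. After adding a constant to all $\beta_i$ and $\gamma_i$, we may assume that $2\max_j\alpha_j<\gamma_i<2\min_j\beta_j$ for all $i$.

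Let $n_t\le m$ count the $\alpha$'s and $\beta$'s equal to $t$. Put $D=8+\max_j\beta_j$ and $\varepsilon=1/(1000mD^2)$. Create three kinds of consumers:

- $m$ *main* consumers, with cap $1/2$ and share $\delta^D/2+2\varepsilon-\gamma_i\varepsilon^2\le\delta^{D-8}/2$;
- for each $0\le t<D$, $m-n_t$ *fillers of type $t$*, with cap $1/(4D)$ and share $\delta^t/(4D)$;
- $4m$ *spare* consumers, with cap $1/2$, who divide the rest of the total share $m$ equally.

The instance has polynomial size and satisfies (1) and (A), with $L=32D$. The first two kinds hold total share at most $3m/4$, and each spare holds at most $1/4$. So Theorem 3 applies with $T=256D$, and the spares need no turns in the plan.

Suppose a pairing exists. Activate main consumer $i$ on the two days $\alpha,\beta$ of its pair and on days $D,D+2,\dots$. Activate each filler of type $t$ on day $t$ and on days $D+2t+1+2D\ell$, for $\ell\ge0$. No day has more than $m$ active consumers.

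A filler respects its cap up to its first turn. A main consumer respects its cap up to day $D$, because $\delta^\alpha+\delta^\beta\ge2-\gamma_i\varepsilon$. From then on, the turns of each are at most $1/u_i$ days apart. This preserves the cap, since $u_i-\varepsilon\le\delta^\ell u_i$ for $\ell\le1/u_i$. So the plan is valid and $g$ is achievable.

Conversely, suppose $g$ is achievable. Each filler of type $t$ is active by day $t$. So for each $t<D$, the main consumers have at most $\sum_{\tau\le t}n_\tau$ turns by day $t$. Main consumer $i$ needs
$$\sum\nolimits_{\tau<D}\delta^\tau x_i(\tau)\ge2-\gamma_i\varepsilon>1 .$$
Only $2m$ turns are available, so it has exactly two before day $D$, on days $p_i$ and $q_i$. The bound $\delta^p\le1-p\varepsilon+p^2\varepsilon^2/2$ gives $p_i+q_i\le\gamma_i+D^2\varepsilon$, and hence $p_i+q_i\le\gamma_i$.

The sorted list of these $2m$ days is termwise at least the sorted list of the $\alpha$'s and $\beta$'s, whose sum is $\sum\gamma_i$. So the lists coincide and $p_i+q_i=\gamma_i$ for all $i$. By the normalization, each pair consists of one $\alpha$ and one $\beta$. □
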